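# Strong Completeness of Semantics in Bayesian Network Inference at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Semantics in Inference* (SI) algorithm is known to label the potentials of variable elimination correctly, outside a measure zero set of conditional probability tables (CPTs). This guarantees nothing for tables stored in finitely many bits. We prove finite-precision versions for discrete networks on $n$ variables. Every network can be rounded, at logarithmic precision, so that SI is correct for every potential and all evidence. For random positive CPTs whose parameters have no conditional point mass above $\eta$, SI mislabels the evidence-free part of some potential with probability at most $\binom n2\eta$. In the same model, precision $\log(1/\eta)=\Theta(d\log(2n/d))$ is sufficient, and in the worst case necessary, for d-separation to capture every independence in every product of CPTs in networks of depth at most $d$, where $5\le d\le n$. We also give fixed tables, with entries $1/3$ and $2/3$ in the binary case, that have this last property on every directed acyclic graph.

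## 1 Introduction

In [6], Butz, Yan and Madsen extended the role of d-separation from modeling to inference. Their SI algorithm decides whether a potential built by variable elimination is a conditional of the joint distribution. Their main result, strong completeness [6, Theorem 4], says that SI is correct outside a measure zero set. It rests on Meek's theorem [12] that almost every discrete Bayesian network is *perfect*, meaning that its independencies are exactly its d-separations. Boeken, Forré and Mooij [5] have since extended Meek's theorem to broad nonparametric classes.

Meek and Chickering [13] observe that such results do not apply to tables held in a computer, which themselves form a measure zero set. For $b$-bit parameters sampled independently with point masses at most $u2^{-b}$, they bound the probability of an imperfect distribution by $urn^32^{n-1-b}$, where $r$ is the largest domain size. This bound needs more than $n$ bits per parameter, and they ask for tighter ones.

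Here we establish four results.

1. Every network can be rounded, with error at most $\varepsilon$ and $O(\log(rn/\varepsilon))$ bits per entry, so that the conclusion of [6, Theorem 4] holds without exception, and holds entry by entry.
2. For random positive CPTs, as defined in Section 4, precision $2\log_2 n+O(1)$ makes SI correct on the evidence-free part of all potentials, with any fixed confidence.
3. One explicit family of tables, with the smallest denominators possible for positive tables, makes every product of CPTs perfect on every graph.
4. For random positive CPTs and depth $d$, precision $O(d\log(2n/d))$ makes every product of CPTs perfect with any fixed confidence. For $d\ge5$ this is optimal in our sampling model, which allows dependent parameters. For the joint distribution alone, precision $O((h+1)\log n)$ suffices when each variable reaches each descendant along a path with at most $h$ binary variables.

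For instance, in networks of bounded depth with arbitrary domains, the linear precision of [13] becomes logarithmic.

## 2 Inference

Let $B$ be a directed acyclic graph on a set $U$ of $n\ge2$ variables, with $dom(v)=\{0,\ldots,r_v-1\}$ and $r_v\ge2$. Paths are directed and may have a single vertex. The *depth* of $B$ is the largest number of vertices on a path. Juxtaposition of sets denotes union.

We write $P(v)$ for the parents of $v$, and $P(W)=(\bigcup_{v\in W}P(v))-W$. Given CPTs for $B$, put
$$\psi_W=\prod_{v\in W}p(v|P(v)),$$
so that $\psi_U=p(U)$. The statements $I_p(L,Z,R)$ and $I_B(L,Z,R)$ mean that $L$ and $R$ are independent, respectively d-separated, given $Z$.

Variable elimination (VE) [17] sums out a variable only after multiplying all potentials containing it. Each potential that it builds has an *evidence normal form* $\psi=\gamma\cdot N$ [6]. Here $\gamma$ is the indicator of the evidence, and the evidence-free part is
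$$N(X|Y)=\sum_S\psi_W,\qquad X=W-S,\qquad Y=P(W),$$
where $W$ contains $S$ and all children of variables in $S$.

Let $Z_0$ be the set of variables outside $W$ that are both ancestors and descendants of $W$. SI returns the label $p_B(X|Y)$ if $I_B(X\cap P(Z_0),\emptyset,Y)$ holds, and $\phi_B(X|Y)$ otherwise.

## 3 Understanding Semantics

Consider the graph with arcs $a\to b\to c\to f$ and $a\to f$, studied in [6,10]. Eliminating $a$ gives $N(b,f|c)$, which SI labels $\phi_B$. Yet $N=p(b,f|c)$ if every entry of $p(c|b)$ is $1/2$. We first describe all such exceptions. A simplified graphical form of SI also appears in [7].

**Lemma 1.** *Let $A$ consist of $Y$ and its ancestors, and let $\chi(X,Y)=\sum_{A-WY}\psi_{A-W}$. Then $p(WY)=\psi_W\cdot\chi$ and $p(XY)=N\cdot\chi$. SI returns $p_B$ if and only if $A\cap W=\emptyset$, in which case $\chi=p(Y)$.*

*Proof.* In $p(WY)=\psi_W\sum_{U-WY}\psi_{U-W}$, the CPTs of variables outside $AW$ sum to one in reverse topological order. No variable of $S$ occurs in what remains of the sum. This proves both identities.

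If $A\cap W=\emptyset$, then $\chi=p(Y)$ and $Z_0=\emptyset$, so SI returns $p_B$. Otherwise, take a path from $W$ to $Y$ with only its first vertex $w$ in $W$. Its second vertex lies in $Z_0$, so $w\in X\cap P(Z_0)$. The path is active given $\emptyset$, and SI returns $\phi_B$. ∎

For positive CPTs, it follows that
$$N(x|y)=p(x|y)\iff\chi(x,y)=p(y).\tag{1}$$

**Lemma 2.** *Suppose the CPTs are positive, SI returns $\phi_B$, and $N=p(X|Y)$. Then $I_p(w,P(w),y)$ holds for some variable $w$ and some descendant $y$ of $w$.*

*Proof.* By Lemma 1, some $w\in W$ has a descendant $y\in Y$. By (1), $p(WY)=\psi_W\cdot p(Y)$. This is a Bayesian network in which $Y$ precedes $W$ and $w$ has parents $P(w)$. Its local Markov property gives the claim. ∎

Thus, SI labels every $N$ correctly when $p(U)$ is positive and perfect. We can ask for more, namely that the potentials themselves be perfect.

Let $B_W$ be the graph on $W\cup P(W)$ formed by the arcs of $B$ that point into $W$. Giving the variables of $P(W)$ uniform priors defines a distribution $p_W$ on $B_W$, proportional to $\psi_W$. Call $\psi_W$ *perfect* if
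$$I_{p_W}(L,Z,R)\iff I_{B_W}(L,Z,R)$$
for all disjoint $L,Z,R$ whose union contains $P(W)$. As with independence in kernels [15], the conditioning variables $P(W)$ are never summed out. The implication from right to left always holds. For $W=U$, this is the usual notion of perfectness.

## 4 Random CPTs

The *parameters* are the entries $p(v=e|u)$ with $e<r_v-1$. They form a vector $\theta$, and they determine the last entry of each row.

Random positive CPTs are *$\eta$-diffuse* if the parameters can be listed, table by table along a topological ordering, so that each takes any given value with probability at most $\eta$ conditionally on the earlier ones. We call $\log_2(1/\eta)$ the *precision*. The sampling schemes of [13], with the values $0$ and $1$ excluded, are $u2^{-b}$-diffuse. Laws with a density are $0$-diffuse.

We need three algebraic lemmas. All varieties are over $\mathbb C$.

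**Lemma 3.** *Let $\mathcal V$ be the common zero set of polynomials of degree at most $D$. An $\eta$-diffuse $\theta$ lies on some irreducible component of $\mathcal V$ of codimension $c$ with probability at most $(D\eta)^c$.*

*Proof.* We use Bézout's inequality [9]. If a polynomial of degree at most $D$ does not vanish identically on an irreducible $V$, it cuts $V$ in components of codimension one in $V$, with total degree at most $D\deg V$.

Impose the defining equations one at a time. The sum of $\deg(V)D^{-\operatorname{codim}V}$ over the pieces never increases. Hence the components of codimension $c$ have total degree at most $D^c$.

It remains to show that $\Pr(\theta\in V)\le\deg(V)\eta^{\operatorname{codim}V}$ for irreducible $V$. Induct on the number of coordinates. If the first coordinate is constant on $V$, it takes that value with probability at most $\eta$, and deleting it lowers the codimension by one. Otherwise, fixing it leaves components of unchanged codimension in the remaining coordinates, with total degree at most $\deg V$. ∎

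The next lemma adapts a matching argument for minimal unsatisfiable formulas [1]. It uses Rado's theorem [14]: a finite family of sets in a matroid has an independent transversal if every $k$ of the sets have a union of rank at least $k$.

**Lemma 4.** *Let $V\subseteq\mathbb C^E$ be irreducible of codimension $c$, and let $q\ge1$. Let $E_j\subseteq E$ for $j\in\partial$, where $|\partial|>qc$, and write $E_J=\bigcup_{j\in J}E_j$. Then there are a nonempty $J\subseteq\partial$, disjoint sets $J_1,\ldots,J_q\subseteq J$, and coordinates $\xi_j\in E_j$ for $j\in\bigcup_iJ_i$, with the following property.*

*Suppose a polynomial vanishes on $V$ and, for some $i$, involves no $\xi_j$ with $j\in J_i$. Then it vanishes at every point obtained from a point of $V$ by changing the coordinates in $E_J$ arbitrarily.*

*Proof.* Let $\operatorname{rk}(R)$ be the transcendence degree of the coordinates $R$ on $V$. The dual matroid has rank function
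$$\rho(R)=|R|-\operatorname{rk}(E)+\operatorname{rk}(E-R),$$
and $\rho(E)=c$. Choose $J$ minimal with $|J|>q\rho(E_J)$, and delete one element to obtain $J^-$. Then $|J^-|\ge q\rho(E_J)$, while $|L|\le q\rho(E_L)$ for all $L\subseteq J^-$.

Apply Rado's theorem to the sets $E_j\times\{1,\ldots,q\}$, for $j\in J^-$, in the direct sum of $q$ copies of the dual matroid. Let $(\xi_j,i_j)$ be the resulting transversal, and put $J_i=\{j:i_j=i\}$. By counting, each $R_i=\{\xi_j:j\in J_i\}$ satisfies $\rho(R_i)=\rho(E_J)$. That is,
$$\operatorname{rk}(E-R_i)-\operatorname{rk}(E-E_J)=|E_J-R_i|.$$
So $E_J-R_i$ is algebraically independent over $E-E_J$ on $V$. When the given polynomial is expanded in the coordinates $E_J-R_i$, every coefficient therefore vanishes on $V$. ∎

Let $F$ be a polynomial whose indeterminates are grouped into blocks. We say that $F$ *separates* blocks $s$ and $t$ if
$$F(s,t)F(s',t')=F(s,t')F(s',t)\tag{2}$$
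identically, the other blocks being the same in all four terms. The following is a block form of the commutator test of [16].

**Lemma 5.** *Let $F$ have degree at most one in each block. Then $F$ separates $s$ and $t$ if and only if the blocks can be two-coloured, with $s$ and $t$ coloured differently, so that $F=F_1F_2$ with $F_i$ involving only colour $i$.*

*Proof.* Such a factorization gives (2). For the converse, we may assume $F\ne0$. Each block occurs in at most one irreducible factor. If a factor $G$ involved both $s$ and $t$, it would satisfy (2). Then $G(s,t)$ would divide $G(s,t')$ or $G(s',t)$, which is impossible. Give the first colour to $s$ and to the blocks sharing a factor with it. ∎

## 5 Localizing Exceptions

There are exponentially many possible failures of perfectness, so a direct union bound requires linear precision. We show that every failure leads to one whose description is short compared with its codimension.

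Fix a set $\mathcal P$ of paths of $B$ that contains all one-vertex paths and is closed under subpaths. Suppose each member has at most $h$ binary variables, where $h\le n$, and put $q=2h+1$.

Give every $v\in U$ a new binary child $v^*$. Let $\mathcal P^*$ consist of the paths of $\mathcal P$, their extensions by a final arc $v\to v^*$, and the one-vertex paths $v^*$. Then $|\mathcal P^*|\le3|\mathcal P|$.

A *frame* is a pair $(W,O)$ with $O\subseteq W\subseteq U$. One may think of $O$ as observed. Vertices outside $W$, including the starred ones, are *free*.

A *chain* for the frame is a sequence $\pi_0,\ldots,\pi_m$ of paths in $\mathcal P^*$ satisfying two conditions. Let $H$ consist of $W-O$ and the non-last vertices of each path. Then:

- $H$ contains no vertex of $O$ and no last vertex of a path;
- the first vertices of consecutive paths are joined by an arc whose tail is in $H$.

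The arcs of the chain are these joining arcs and the arcs of its paths.

A *link* is a chain in which exactly $\pi_0$ and $\pi_m$ contain free vertices, and the first free vertices of these two paths are distinct. These two vertices are its *marks*.

We obtain links by *extraction*. Suppose the free vertices of a chain are two-coloured. Colour each path by its first free vertex, if it has one. If the two end paths get different colours, there are two differently coloured paths with only uncoloured paths between them. This part of the chain is a link whose marks have different colours.

A *context* $x$ assigns to each $v\in U$ two distinct values $x_v,\bar x_v$, with $x_v\in\{0,1\}$. Starred vertices receive the values $0,1$.

Given a link and a context, give each free vertex $v$ of the link a symbolic CPT $t_v$. It assigns probability $t_{v,u}$ to $x_v$ and $1-t_{v,u}$ to $\bar x_v$. The index $u$ records, for each arc $w\to v$ of the link, whether $w=x_w$. The *link polynomial* is
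$$F=\sum_H\psi_W\prod_vt_v,$$
with every variable $v\notin H$ fixed at $x_v$. The indeterminates of each $t_v$ form one block.

The frame *fails* at $\theta$ if, for every context, some link polynomial separates the blocks of its marks. Let $\mathcal V(W,O)$ be the set of complex $\theta$ at which it fails.

In a given context, $F$ and its marks are determined by $\pi_0$, $\pi_m$ and the first vertices of $\pi_1$ and $\pi_{m-1}$. This leaves at most $36n^2|\mathcal P|^2$ possibilities. For each one, (2) is a system of equations of degree at most $2n$ in $\theta$. Taking products of these equations shows that $\mathcal V(W,O)$ is defined by polynomials of degree at most
$$D=72n^3|\mathcal P|^2.\tag{3}$$

**Lemma 6.** *Suppose $\psi_W$ is not perfect. Assume either that $\mathcal P$ contains all paths, or that $W=U$ and $\mathcal P$ contains a path from each variable to each descendant. Then some frame fails.*

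*Proof.* Take an independence $I_{p_W}(L,Z,R)$ that is not a d-separation. Take a shortest active trail from $L$ to $R$, with ends $a\in L$ and $b\in R$. Its interior avoids $LR$, so it stays active given $Z'=LZR-\{a,b\}$. The marginal of $\psi_W$ on $Z'ab$ has the form $f(a,Z')g(b,Z')$.

Consider the frame $(W,Z'\cap W)$. Every vertex of the trail has a path in $B_W$ to $Z'ab$. Choose one in $\mathcal P$ and stop it at its first vertex in $Z'ab$. If it ends at $a$ or $b$, append the starred child. List these paths in trail order, preceded by $a^*$ and followed by $b^*$.

This is a chain, because the tail of an arc on an active trail is not in $Z'$. The variables of $P(W)$ are roots of $B_W$ and lie in $Z'ab$. Hence the free vertices of the chain are among $a,a^*,b,b^*$, and no arc enters $a$ or $b$ when it is free.

Give $a,a^*$ one colour and $b,b^*$ the other, and extract a link. In every context, its polynomial has the form $\sum_{a,b}f(a)g(b)\lambda(a)\mu(b)$, where $\lambda$ involves only the first colour and $\mu$ only the second. It therefore separates the marks. ∎

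**Lemma 7.** *The frame $(\emptyset,\emptyset)$ never fails.*

*Proof.* All vertices are free. So a link has two paths, and its marks are their first vertices $w_0,w_1$. By symmetry, let the joining arc be $w_0\to w_1$. Then $w_0\in H$ and $w_0\notin\pi_1$.

Specialize the symbolic CPTs as follows. Vertex $w_0$ takes its $x$-value with probability $s$. Vertex $w_1$ takes its $x$-value with probability $t$ if $w_0$ does, and with probability one otherwise. Each later vertex of $\pi_1$ takes its $x$-value exactly when its predecessor does. All other vertices take their $x$-values surely.

The last vertex of $\pi_1$ is fixed, so $F=st+1-s$. This violates (2). ∎

The *boundary* $\partial$ of a frame consists of $P(W)$, $O$, and the vertices of $W$ with no child in $W$.

**Lemma 8.** *Suppose $\theta$ lies on an irreducible component of $\mathcal V(W,O)$ of codimension $c$, and $|\partial|>qc$. Then a frame with smaller $|W|+|O|$ fails at $\theta$.*

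*Proof.* By irreducibility, in each context a single link separates its marks on the whole component.

*Step 1: extra coordinates.* For each binary $j\in O$, introduce coordinates $g_{j,0},g_{j,1}$. In every link polynomial, replace the factor $p(x_j|P(j))$ by $p(x_j|P(j))+g_{j,x_j}$. Up to a nonzero scalar, this amounts to using the CPT
$$\frac{p(j=e|P(j))+g_{j,e}}{1+g_{j,0}+g_{j,1}}.$$
Where the denominators are nonzero, this change of CPTs is an automorphism of the space of pairs $(\theta,g)$. It is the identity at $g=0$.

Pull back the product of our component with the $g$-space, and take the closure. We obtain an irreducible $V$ of codimension $c$ containing $(\theta,0)$. In each context, some modified link polynomial separates its marks on all of $V$.

*Step 2: the smaller frame.* For $j\in\partial$, let $E_j$ contain the parameters of the children of $j$ in $W$. If $j$ is a binary member of $O$, add $g_{j,0}$ and $g_{j,1}$. If $j$ is any other member of $W$, add its own parameters.

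Apply Lemma 4. Let $K$ be the set of vertices whose parameters lie in $E_J$, and put
$$W'=W-K,\qquad O'=O-(J\cup K).$$
Since $J\ne\emptyset$, this frame is smaller. No vertex of $J$ has a child in $W'$, and $J\cap W'$ consists of binary members of $O$.

Fix any context $x'$. We must find a link for $(W',O')$ whose polynomial in this context separates its marks.

*Step 3: avoiding the chosen coordinates.* Each $\xi_j$ refers to a value $e$ of $j$. It is a parameter of a child in a row with $j=e$, or a parameter $p(j=e|u)$, or $g_{j,e}$. Choose $x_j\ne e$. If $j$ is not binary, also choose $\bar x_j\ne e$. Let $x$ agree with $x'$ elsewhere.

Take the link supplied by Step 1 for $x$, with modified polynomial $F$. Its end paths contain at most $2h$ binary variables of $U$, so some $J_i$ contains none of them. We check that $F$ involves no $\xi_j$ with $j\in J_i$.

- If $\xi_j=g_{j,e}$, this follows from $x_j\ne e$.
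- If $\xi_j$ belongs to a child, then $j\in O\cup P(W)$. Either $j$ is fixed at $x_j$, or it is a non-binary free vertex restricted to $x_j,\bar x_j$. Rows with $j=e$ are never used.
- Suppose $\xi_j$ belongs to a non-binary $j$ itself. Then $j$ is in $O$ or has no child in $W$. Symbolic CPTs see only whether $j=x_j$. So $F$ depends on the CPT of $j$ only through the entries $p(x_j|u)$, which are parameters different from $\xi_j$.
- Suppose $\xi_j$ belongs to a binary $j$ itself. Then $j\in W-O$ has no child in $W$, so it lies on no interior path of the link. By the choice of $J_i$, it lies on neither end path. Its CPT therefore sums to one.

Apply the property in Lemma 4 to the coefficients of (2). It shows that $F$ still separates the marks when the coordinates in $E_J$ are indeterminates and the others have their values at $(\theta,0)$.

Set $g_{j,e}=0$ for $j\in K$. Then $F$ has degree at most one in each of the following blocks: each $t_v$, the parameters of each $v\in K$, and $g_{j,x_j}$ for each $j\in J\cap W'$. Lemma 5 gives a colouring of these blocks and a factorization $F=F_1F_2$, with the marks coloured differently.

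For $j\in J\cap W'$, the vertex $j^*$ is not on the link, since $j\notin H$. Give it the colour of $g_{j,x_j}$. Substitute $g_{j,x_j}=\beta/(\alpha-\beta)$ in the factor of that colour, and multiply that factor by $\alpha-\beta$. The factorization remains polynomial, and $p(x_j|P(j))+g_{j,x_j}$ becomes
$$\alpha\,p(x_j|P(j))+\beta\,p(\bar x_j|P(j)).$$
This is the result of summing over $j$ with a symbolic CPT on $j^*$.

*Step 4: the new link.* Before $\pi_0$, insert its successive suffixes, so that the sequence begins with the suffix starting at its mark. Do the same after $\pi_m$. Append $j^*$ to every path ending at some $j\in J\cap W'$.

The result is a chain for $(W',O')$. Indeed, its summed set lies in $H\cup(J\cap W')$, and the vertices of $J\cap W'$ are neither in $O'$ nor last on a path. All its free vertices are coloured, and its end paths have different colours. Extract a link.

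In context $x$, the polynomial of the new link is obtained by substituting within each block separately. A coloured vertex off the new link is made to take its $x$-value surely. A coloured vertex on the new link receives its symbolic CPT. This is possible because the CPTs in $K$ are unrestricted, and every arc of the new link into a free vertex of the old link was an arc of the old link. The factorization survives, so the new marks are separated.

Finally, $x$ and $x'$ differ only on $J$, whose vertices have no children in $W'$. A free vertex of $J$ matters only through whether it takes its $x$-value. A vertex $j\in J\cap W'$ is binary and is seen only by $j^*$. Passing from $x$ to $x'$ therefore only renames indeterminates within blocks. ∎

## 6 Theoretical Foundation

We now prove the four results. Let $r$ be the largest domain size and $\Delta$ the largest number of children of a variable.

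**Theorem 1.** *Let $\ell\ge\Delta+2$ be an odd prime, and let $Q\ge r^2\ell$ be a multiple of $\ell$. Any CPTs for $B$ can be rounded to positive multiples of $1/Q$, changing each entry by less than $r\ell/Q$, so that every potential $\psi=\gamma\cdot N$ built by VE satisfies*
$$\psi=\gamma\cdot p(X|Y)\iff\text{SI returns }p_B(X|Y).$$
*Moreover, when SI returns $\phi_B$, the tables $N$ and $p(X|Y)$ differ in every entry.*

*Proof.* Let $\omega$ be a primitive root modulo $\ell$. Put $\zeta(0)=\omega$, and $\zeta(e)=1$ for $e\ne0$. For each $v$, choose nonzero residues $\sigma_v(e)$, $e\in dom(v)$, with sum zero. Pairs $(1,-1)$ and at most one triple $(1,1,-2)$ suffice. We arrange that
$$Q\,p(v=e|u)\equiv\sigma_v(e)\prod_{w\in P(v)}\zeta(u_w)\pmod\ell.\tag{4}$$

Scale each row by $Q$ and set aside a largest entry. Round every other entry up to the nearest integer in its required class. These integers are positive. Give the remaining mass to the entry set aside. It falls in its required class, because the classes sum to zero. It decreases by less than $r\ell\le Q/r$, so it stays positive.

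If SI returns $p_B$, apply Lemma 1. Otherwise $A\cap W\ne\emptyset$. Then $Q^{|A|}\chi(x,y)$ is an integer divisible by $\ell$, since $\chi$ uses only $|A-W|$ tables.

Let $k_v$ be the number of children of $v$ in $A$. By (4), the sum defining $p(y)$ factorizes modulo $\ell$:
$$Q^{|A|}p(y)\equiv\prod_{v\in Y}\sigma_v(y_v)\zeta(y_v)^{k_v}\prod_{v\in A-Y}\sigma_v(0)(\omega^{k_v}-1).$$
This is nonzero, as $1\le k_v\le\ell-2$ for $v\in A-Y$. Hence $\chi(x,y)\ne p(y)$ for all $x,y$, and (1) completes the proof. ∎

Taking $\ell\le2\Delta+4$, error $\varepsilon$ costs $O(\log(r(\Delta+1)/\varepsilon))$ bits per entry. Theorem 1 also implies [6, Theorem 4], in entrywise form. When SI returns $\phi_B$, it shows that each $\chi(x,y)-p(y)$ is a nonzero polynomial in $\theta$.

In the example of Section 3, condition (4) is met by $p(v=0|u)=2^k/5$, where $k$ counts the zeros in $u$. Then $p(c=0)=31/125$, whereas $\chi=p(c=0|b)$ is $1/5$ or $2/5$.

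**Theorem 2.** *For $\eta$-diffuse CPTs, with probability at least $1-\binom n2\eta$, every potential built by VE satisfies: $N=p(X|Y)$ if and only if SI returns $p_B(X|Y)$.*

*Proof.* For $y$ equal to $w$ or a descendant of $w$, let
$$\delta_w(y)=p(y=0|w=0,P(w)=0)-p(y=0|w=1,P(w)=0).$$
Thus $\delta_w(w)=1$. By Lemmas 1 and 2, an error forces some $\delta_w(y)=0$. For that $w$, take the topologically first such $y$. It has a parent $v$ with $\delta_w(v)\ne0$.

Now $\delta_w(y)=\sum_uc_u\,p(y=0|u)$, where $c_u$ is the difference of the two conditional probabilities of $P(y)=u$. The $c_u$ depend only on earlier tables. They are not all zero, because those with $u_v=0$ sum to $\delta_w(v)$. So the last listed parameter with a nonzero coefficient must take one prescribed value. This has probability at most $\eta$ for each pair $(w,y)$. ∎

Theorem 2 covers all queries and elimination orderings at once. Unlike Theorem 1, it compares the whole table $N$, rather than its restriction to one value of the evidence.

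**Theorem 3.** *Suppose the CPTs are positive and*
$$p(v=0|u)=\begin{cases}\lambda_v+\mu_v&\text{if all parents are }0,\\ \lambda_v&\text{otherwise,}\end{cases}$$
*with $\lambda_v,\mu_v>0$. Then every $\psi_W$ is perfect.*

The proof uses an inequality of van den Berg and Kahn [4], extended to directed percolation in [3], and its method of proof by the Ahlswede–Daykin inequality [2]. What we add is that equality forces d-separation. Equality in general correlation inequalities is studied in [8].

*Proof.* Each $p_W$ comes from CPTs of the same kind, so we may take $W=U$. Let $z(S)$ be the probability that all variables in $S$ are $0$. By positivity, $z$ strictly decreases as $S$ grows.

A *cover* of $(S,T)$ is a pair $L\supseteq S$, $R\supseteq T$ with $L\cap R=S\cap T$, such that $\{v\}\cup P(v)$ lies within $L$ or within $R$ for every $v\in LR$. By the moral graph criterion [11], a cover implies $I_B(S-T,S\cap T,T-S)$. We claim that
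$$z(S)z(T)\le z(ST)z(S\cap T),\tag{5}$$
with equality only if $(S,T)$ has a cover. This suffices, since $I_p(S-T,S\cap T,T-S)$ implies equality.

Induct on $|U|$, starting from the empty graph. Let $v$ have no children. If $v\notin ST$, delete it. Otherwise assume $v\in S$, and put $S'=S-v$, $T'=T-v$, $\lambda=\lambda_v$ and $\mu=\mu_v$.

Let $a_0,b_0,c_0,d_0$ be the values of $z$ on $S'$, $T'$, $S'T'$ and $S'\cap T'$. Let $a_1,b_1,c_1,d_1$ be its values after adding $P(v)$ to these sets. Induction and monotonicity give
$$a_0b_0\le c_0d_0,\qquad a_1b_1\le c_1d_1,\qquad a_1b_0\le c_1d_0,\qquad a_0b_1\le c_1d_0.$$

Suppose $a_1b_0=c_1d_0$. Then the pair $(S'\cup P(v),T')$ has intersection $S'\cap T'$ and has a cover. Adding $v$ to the first set of this cover, and to the second if $v\in T$, gives a cover of $(S,T)$. When $v\in T$, the equality $a_0b_1=c_1d_0$ gives a cover symmetrically.

If $v\notin T$, then (5) reads $(\lambda a_0+\mu a_1)b_0\le(\lambda c_0+\mu c_1)d_0$. This holds, and equality forces $a_1b_0=c_1d_0$.

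If $v\in T$, then (5) reads
$$(\lambda a_0+\mu a_1)(\lambda b_0+\mu b_1)\le(\lambda c_0+\mu c_1)(\lambda d_0+\mu d_1).$$
The coefficients of $\lambda^2$ and $\mu^2$ are correctly ordered. So are those of $\lambda\mu$, because
$$c_1d_0\,(c_1d_0+c_0d_1-a_1b_0-a_0b_1)\ge(c_1d_0-a_1b_0)(c_1d_0-a_0b_1)\ge0.$$
Equality in (5) forces one of the last two factors to vanish, which gives a cover. ∎

For example, put mass $2/(r_v+1)$ on value $0$ when all parents are $0$, and on value $1$ otherwise. Put mass $1/(r_v+1)$ on each remaining value. These tables work on every graph. No smaller denominator is possible for a positive table of a variable with a parent, since every row would then be uniform.

**Theorem 4.** *Let the CPTs of $B$ be $\eta$-diffuse.*

*(i) If $B$ has depth at most $d\le n$, then all products $\psi_W$ are perfect, except with probability at most*
$$144\,n^3(5n/d)^{4d+1}\eta.$$

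*(ii) Suppose each variable reaches itself and each descendant along some path with at most $h\le n$ binary variables. Then $p(U)$ is perfect, except with probability at most*
$$144\,n^7\left(\frac{9n}{2h+1}\right)^{2h+1}\eta.$$

*(iii) For $n\ge8$ and $5\le d\le n$, there is a binary network of depth at most $d$ with $\eta$-diffuse CPTs of precision $\Omega(d\log(2n/d))$ in which, almost surely, some $\psi_W$ is not perfect.*

*Proof.* We first bound the probability that some frame fails. Choose a failing frame with $|W|+|O|$ least. By Lemma 7, $W\ne\emptyset$, so its boundary is nonempty. By Lemma 8, $\theta$ lies on a component of $\mathcal V(W,O)$ whose codimension $c$ satisfies $1\le|\partial|\le qc$.

A frame is determined by its boundary, divided into $P(W)$, $O$ and the rest. Indeed, $W$ is the set of vertices having a path to $\partial-P(W)$ that avoids $P(W)$. With $\tau=q/(3n)\le1$, the number of frames with $|\partial|\le qc$ is at most
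$$\sum_{i\le qc}\binom ni3^i\le\tau^{-qc}(1+3\tau)^n\le(9n/q)^{qc}.$$

Put $\kappa=(9n/q)^qD\eta$. By Lemma 3, some frame fails with probability at most $\min(1,\sum_{c\ge1}\kappa^c)\le2\kappa$. By (3), this bound equals
$$144\,n^3|\mathcal P|^2(9n/q)^q\eta.\tag{6}$$

(i) Let $\mathcal P$ contain all paths, and take $h=d$. A path is determined by its vertex set, so $|\mathcal P|\le(3n/d)^d$. Apply Lemma 6 and (6).

(ii) Give the $i$th arc weight $2^{-i-1}$, plus one if its head is binary. Between any two vertices joined by a path, the lightest path is unique and has the fewest binary variables. The lightest paths are closed under subpaths, and there are at most $n^2$ of them. Take them as $\mathcal P$, and apply Lemma 6 and (6).

(iii) For $k,m\ge2$, take binary variables $s,v_0,\ldots,v_k$ and $u_{ij}$, where $1\le i\le k$ and $1\le j\le m$. The arcs are $s\to u_{ij}$ and $v_{i-1}\to u_{ij}\to v_i$. Write
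$$\delta_{ij}(s)=p(u_{ij}=0|v_{i-1}=0,s)-p(u_{ij}=0|v_{i-1}=1,s).$$

For $\mathbf j=(j_1,\ldots,j_k)$ with $j_k=1$, let $W$ consist of $s$, all the $v_i$, and the $u_{ij_i}$. In $B_W$, the variables $v_0$ and $v_k$ are d-connected given $P(W)$. Given $s$ and $P(W)$, the other variables form a binary Markov chain. So, for every configuration of $P(W)$, changing $v_0$ changes the probability of $v_k=0$ by a multiple of
$$G_{\mathbf j}=\sum_sp(s)\prod_{i=1}^k\delta_{ij_i}(s).$$
Thus $G_{\mathbf j}=0$ makes $\psi_W$ imperfect.

Start from positive CPTs with $p(s=0)=1/2$ and every $\delta_{ij}(s)=1/3$, except that $\delta_{k1}(1)=-1/3$. All the $G_{\mathbf j}$ vanish there. Let $\xi=p(u_{k1}=0|v_{k-1}=0,s=1)$, listed last in its table. Draw all other parameters independently and uniformly from sufficiently small intervals around their starting values.

Each equation $G_{\mathbf j}=0$ then has one solution $\xi\in(0,1)$, depending only on earlier parameters. These $m^{k-1}$ solutions are almost surely distinct. Choose $\xi$ uniformly among them. The CPTs are $m^{-(k-1)}$-diffuse, and some $\psi_W$ is imperfect.

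Finally, take $k=\min(\lfloor(d-1)/2\rfloor,\lfloor(n-2)/3\rfloor)$ and $m=\lfloor(n-2)/k\rfloor-1$, and add isolated variables to reach $n$. The depth is $2k+1\le d$, and $(k-1)\log_2m=\Omega(d\log(2n/d))$. ∎

Parts (i) and (iii) determine, up to a constant factor, the precision at which d-separation describes every product of CPTs. The bounds do not depend on domain sizes or numbers of parents. At $\eta=0$, part (ii) is Meek's theorem for discrete networks.

## 7 Conclusion

Strong completeness of SI survives at logarithmic precision in every discrete Bayesian network. It holds for all evidence after a deterministic rounding, and for the evidence-free tables with high probability after diffuse sampling. The stronger property that every product of CPTs is perfect holds for one fixed family of tables, and Theorem 4 gives its optimal precision under diffuse sampling.

Two questions are not settled here. The lower bound in Theorem 4 uses dependent parameters, so it does not cover independent sampling from a uniform grid. We also have not shown that logarithmic precision makes the joint distribution perfect in deep binary networks, where the bound in Theorem 4(ii) can be linear in $n$.
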